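\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{theorem}
\usepackage{fullpage}

\newcommand{\E}{\ensuremath{\mathbb{E}}}
\renewcommand{\P}{\ensuremath{\mathbb{P}}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Nopen}{N_{\text{open}}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
{\theorembodyfont{\normalfont}\newtheorem{example}{Example}}

\newenvironment{bproof}{{\bf Proof.}}{\hfill\rule{2mm}{2mm}\medskip}
\newenvironment{lemmaproof}{{\bf Proof of Lemma.}}{\hfill\rule{2mm}{2mm}\medskip}

\title{Random Social Networks and the Survival of\\ One-Position Firms in the Job Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When workers hear of jobs only through their friends, a firm that loses its staff can never hire again. Arcaute and Vassilvitskii modeled this effect with the {\em local Gale-Shapley algorithm}. For firms with one position and a common ranking on each side of the market, they showed that a planner who chooses the ranking of the workers can keep $\alpha(G)$ firms in business, where $\alpha(G)$ is the independence number of the social network. They left the true number of surviving firms open.

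We prove that, in this setting, their guarantee is nearly optimal on random networks. Let $G$ be an Erd\H{o}s--R\'enyi graph on $n$ workers with edge probability $d/n$, where $2\leq d\leq n/2$. With high probability over $G$, for {\em every} ranking, a uniformly random initial matching leaves only $O(\alpha(G)\log^8 d)$ firms in expectation. In particular, on almost every network the planner cannot save more than $O(\log^9 n)$ of the $n$ firms in expectation.

On the complete network, by contrast, at least $\sqrt{n}/15$ firms survive in expectation, for every ranking and every complete initial matching. Deleting a random half of the ties thus shrinks the market from polynomial to polylogarithmic size.
\end{abstract}

\section{Introduction}

A small business that hires by word of mouth is in a fragile position. If its one employee leaves for a better job, its link to the labor market leaves with her. Each such move is an improvement for the worker and for her new employer, and each removes a job from the economy. It is natural to ask how many jobs are left once everybody has stopped moving, and how the answer depends on who knows whom.

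\paragraph{Model} -
We use the job market of Arcaute and Vassilvitskii \cite{av}, with one position per firm. There are $n$ firms and $n$ workers, and the workers are the nodes of a social network $G$. Workers agree on a ranking of the firms, and firms agree on a ranking of the workers. In the {\em local Gale-Shapley algorithm}, a random worker looks at the firms that employ her friends. She joins the best one that prefers her to its current employee, provided that she prefers it to her present job. The firm that she leaves goes out of business.

Efficiency is measured in \cite{av} through a game. An adversary chooses the initial matching and a social planner chooses the ranking of the workers. Both may randomize, and neither sees the other's draw. The planner wants many firms to survive. We write $V(G)$ for the expected number that she can guarantee. For one position per firm, Theorems 7 and 8 of \cite{av} read
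\begin{equation}
\label{eq:av}
\alpha(G)\ \leq\ V(G)\ \leq\ n-\left\lfloor\frac{|M|}{2\Delta}\right\rfloor\frac{1}{2(2\Delta-1)},
\end{equation}
where $\alpha(G)$ is the independence number, $M$ is a maximum matching and $\Delta$ is the maximum degree. The lower bound comes from a very simple strategy: rank an independent set first, so that its members are never fired. Arcaute and Vassilvitskii remark that their bounds are loose on dense graphs, and they leave the precise number of failures as an open question. Indeed, for a typical graph on $n$ nodes, (\ref{eq:av}) only places $V(G)$ between about $2\log_2 n$ and $n$.

\paragraph{Our Contributions} -
We show that on random networks there is almost no room to improve the planner's side of (\ref{eq:av}). If $G$ is drawn from $G(n,d/n)$ with $2\leq d\leq n/2$, then with probability tending to one
\[
\alpha(G)\ \leq\ V(G)\ \leq\ C\,\alpha(G)\ln^8 d
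\]
for an absolute constant $C$ (Corollary~\ref{cor:random}). For almost every graph on $n$ nodes, $V(G)$ is therefore polylogarithmic in $n$. When $d$ is a large constant, a fraction $d^{-1+o(1)}$ of the firms survives, whereas (\ref{eq:av}) does not even force a fraction $1/d^2$ to fail. The adversary needs no skill, since a uniformly random initial matching works against every ranking, including rankings tailored to $G$. The upper bound on $V(G)$ follows from a deterministic condition on the distribution of the edges (Theorem~\ref{thm:main}).

The independence number does not govern all networks. We show that a disjoint union of equal cliques keeps at least $\sqrt{n\alpha(G)}/15$ firms in expectation (Theorem~\ref{thm:cliques}). Inside a clique the algorithm behaves like patience sorting: a firm that has hired once is correctly placed relative to all better firms, and it never fails. A random network sorts the firms only approximately. A worker often takes a slightly worse firm because she cannot see the better one, and she quits when it comes into view. The heart of our proof is that these mistakes keep recurring, whatever the ranking, and that they close firms much faster than firms can settle with their final employees.

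\subsection*{Related Work}

The closest work is \cite{av}, from which we take the model, the game and the question. We know of no published improvement of either bound in (\ref{eq:av}).

Later work on locally stable matchings has mostly concerned convergence. Hoefer \cite{hoefer} shows that under correlated preferences a short sequence of improvements to a locally stable matching always exists, while random dynamics can take exponential time. Hoefer and Wagner \cite{hw} prove that reachability is NP-hard under general strict preferences, and they study the effect of memory. For uncoordinated dynamics without a network, see Ackermann et al.\ \cite{ackermann}.

The size of locally stable matchings has been studied as an optimization problem. Cheng and McDermid \cite{cm} and Hoefer and Wagner \cite{hw} give hardness of approximation results for finding a largest one. In our setting a complete stable matching always exists, and the issue is which matching the dynamics select.

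Our analysis borrows from the theory of patience sorting and of Hammersley's process \cite{hammersley,ad95,ad99}. Lemma~\ref{lem:flux} is a robust form of the square-root upper bound for increasing subsequences, and Theorem~\ref{thm:cliques} uses the classical lower bound by boxes along a diagonal. A version of patience sorting in which piles are skipped at random appears in the work of Aggarwal, Borodin and Wheeler \cite{abw}. There the skips are independent and piles are never destroyed. Here the skips are dictated by a fixed graph whose nodes are ordered by an opponent. Finally, our condition on $G$ is a standard kind of pseudo-randomness \cite{ks}.

\section{Definitions and Notation}
\label{sec:def}

The following assumption is in force throughout the paper.

\begin{assumption}
There are $n$ workers and $n$ firms, and each firm has one position. All firms share a strict ranking of the workers, and all workers share a strict ranking of the firms. Everybody prefers being matched to being unmatched.
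\end{assumption}

Once the rankings are fixed, we name both workers and firms by their ranks $1,\dots,n$, with $1$ the best. An interval such as $[1,y]$ denotes a set of workers. Worker $u$ is {\em ahead of} $v$, and $v$ is {\em behind} $u$, if $u<v$. A firm is {\em open} if it has an employee, and then it {\em sits at} that employee. Otherwise it is {\em closed}. An initial matching is {\em complete} if all firms are open.

As in \cite{av}, we may activate the workers by independent Poisson clocks of rate one. We say that a worker {\em rings} when she is activated.

\begin{definition}[Local Gale-Shapley Algorithm]
Let $\sigma_t(u)$ be the best firm that, at time $t$, sits at $u$ or at a neighbor of $u$ who is behind $u$. Set $\sigma_t(u)=\infty$ if there is no such firm. When $u$ rings and this firm sits at a neighbor, it moves to $u$. The neighbor becomes unemployed, and the previous firm of $u$, if any, closes. In all other cases the ring has no effect.
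\end{definition}

If $u$ is unemployed and $\sigma_t(u)<\infty$, we call the employee $v_t(u)$ of $\sigma_t(u)$ the {\em contact} of $u$. Two facts are immediate from the definition.

\begin{itemize}
\item[(F1)] Firms only move ahead. A ring moves at most one firm and closes at most one. A firm closes only when its employee rings, and it never reopens.
\item[(F2)] For each $J$, the firms $1,\dots,J$ evolve without regard to the other firms. Their positions determine whether $\sigma(u)\leq J$, and a ring of a worker with $\sigma(u)>J$ does not affect them.
\end{itemize}

By (F1) there are finitely many moves. Let $\Nopen$ be the number of firms that are open at the end, which is also the number of employed workers. In the notation of \cite{av}, $N_{\text{fob}}=n-\Nopen$. The value $V(G)$ is the maximum, over distributions on rankings of the workers, of the minimum of $\E[\Nopen]$ over complete initial matchings.

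\begin{example}[Three Rings Close a Firm]
\label{ex:three}
Let $G$ be the path $4-1-2-3$. Suppose that firm $1$ sits at worker $3$, firm $2$ sits at worker $4$, and the other two workers are unemployed. Worker $1$ rings. She cannot see firm $1$, so she takes firm $2$. Next worker $2$ rings and takes firm $1$. If worker $1$ now rings again, she moves to firm $1$, and firm $2$ closes. Had she known worker $3$, she would have taken firm $1$ at once.
\end{example}

For sets of workers $S$ and $S'$, not necessarily disjoint, let $e(S,S')$ be the number of adjacent ordered pairs in $S\times S'$.

\begin{definition}[Uniform Network]
Let $L\leq n$ be a positive integer and let $p>0$. The graph $G$ is {\em $(p,L)$-uniform} if
\[
0.9\,p|S||S'|\ \leq\ e(S,S')\ \leq\ 1.1\,p|S||S'|\qquad\text{whenever }|S|,|S'|\geq L.
\]
\end{definition}

This property does not refer to the ranking. It has the following consequences.
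\begin{itemize}
\item[(U1)] If $|S|\geq L$, fewer than $L$ workers have no neighbor in $S$.
\item[(U2)] If $|S|\geq L$, fewer than $L$ workers have more than $1.1p|S|$ neighbors in $S$.
\item[(U3)] If $|S|,|S'|\leq L$, then $e(S,S')\leq 1.1pL^2$.
\end{itemize}
For the first two, take $S'$ to be the set of workers in question. For the third, enlarge both sets to size $L$. All constants hidden in $O(\cdot)$ below are absolute.

\section{Efficiency on Random Networks}
\label{sec:main}

Our main result bounds the number of survivors on any uniform network.

\begin{thm}[Survivors on Uniform Networks]
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $G$ be $(p,L)$-uniform, where $p\leq 1/2$, $L\geq 100\ln n$ and $\Lambda:=pL\geq\ln(en/L)$. Let the initial matching be a uniformly random complete matching. Then, for every ranking of the workers,
\[
\E[\Nopen]\ \leq\ C L\Lambda^8 .
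\]
In particular, $V(G)\leq CL\Lambda^8$.
\end{thm}

\begin{cor}[Survivors on Random Networks]
\label{cor:random}
Let $2\leq d=d(n)\leq n/2$, and draw $G$ from $G(n,d/n)$. With probability tending to one as $n\to\infty$,
\[
\frac{n\ln d}{4d}\ \leq\ \alpha(G)\ \leq\ V(G)\ =\ O\!\left(\frac{n\ln^9 d}{d}\right).
\]
The upper bound is achieved, against every ranking, by a uniformly random initial matching.
\end{cor}

\begin{bproof}
The middle inequality is Theorem 8 of \cite{av}. Let $p=d/n$ and $L=\lceil 10^4(\ln d)/p\rceil$. The upper bound is trivial if $L>n$. Otherwise, by Lemma~\ref{lem:gnp} in Appendix~\ref{ap:technical}, the hypotheses of Theorem~\ref{thm:main} hold with probability tending to one, and $\Lambda=O(\ln d)$. The same lemma gives the first inequality.
\end{bproof}

For the rest of this section we fix $G$ as in Theorem~\ref{thm:main}, together with a ranking. The proof plays two estimates against each other. Ignoring powers of $\Lambda$, the first says that by time $T$ only about $\sqrt{LRT}$ firms sit among the best $R$ workers. The second says that if this many firms are open, then all but $L$ of them close or enter $[1,R]$ within a further time $T^{2/3}$. Since $2/3<1$, we can halve $R$ again and again while the total time stays below some $T=\Lambda^{O(1)}$.

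\subsection{How fast firms advance}

We begin by showing that few firms overtake a large group of better firms.

\begin{lemma}[Overtaking]
\label{lem:overtake}
For any initial matching, the following holds with probability at least $1-n^{-3}$, for all $y,J\in[1,n]$ and all times $t\leq n$. If at least $L$ firms $\leq J$ sit behind $y$ at time $t$, then at most $10L$ firms $>J$ that started behind $y$ sit in $[1,y]$ at time $t$.
\end{lemma}

\begin{lemmaproof}
Fix $y$ and $J$. Let $X_t$ count the firms $>J$ that started behind $y$ and sit in $[1,y]$, so that $X_0=0$. Stop the process when fewer than $L$ firms $\leq J$ sit behind $y$. By (F1), that condition then holds forever.

Before we stop, (U1) shows that all but fewer than $L$ workers $u\leq y$ have $\sigma(u)\leq J$. The ring of a worker with $\sigma(u)\leq J$ cannot increase $X$, and it decreases $X$ by one if she holds a counted firm. So $X$ increases by one at rate at most $L$, and it decreases by one at rate at least $X-L$. The drift of $2^X$ is thus at most $2^X(L-(X-L)^+/2)$. This is nonpositive for $X\geq 3L$, so it never exceeds $L2^{3L}$. By optional stopping, $X$ exceeds $10L$ by time $n$, before we stop, with probability at most $(1+nL2^{3L})2^{-10L}$. Since $L\geq100\ln n$, a union bound over $y$ and $J$ finishes the proof.
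\end{lemmaproof}

\begin{lemma}[Flux]
\label{lem:flux}
For any initial matching, the following holds with probability at least $1-n^{-2}$, for all integers $R,t\in[1,n]$. At most $150\sqrt{LRt}$ firms that started behind $R$ sit in $[1,R]$ at time $t$.
\end{lemma}

\begin{lemmaproof}
At most $R$ firms sit in $[1,R]$, so we may assume $R\geq\max(L,t)$. Put $K=10L$, $w=\lceil\sqrt{LR/t}\,\rceil$ and $\delta=L/w$. Consider the grid points $(y,s)=(R-aw,\,t-b\delta)$, where $a,b\geq0$ are integers and $y,s>0$. The number of rings in a box $(y-w,y]\times(s-\delta,s]$ is Poisson with mean at most $L$, so it exceeds $K$ with probability at most $e^{-L}$. There are $O(n^6)$ boxes over all $R$ and $t$. We may thus assume that no box has more than $K$ rings, and that the conclusion of Lemma~\ref{lem:overtake} holds.

Let $S$ be the set of firms to be counted. All of them are open until time $t$. Let $q(y,s)$ be the number of firms of $S$ that sit in $[1,y]$ at time $s$, with $q=0$ if $y\leq0$ or $s\leq0$. We claim that at every grid point
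\begin{equation}
\label{eq:rec}
q(y,s)\ \leq\ \max\{q(y-w,s),\ q(y,s-\delta)\}+3K.
\end{equation}
Suppose not, and let $s_0=\max(s-\delta,0)$. Let $P$ consist of the firms of $S$ that sit in $(y-w,y]$ at both times $s_0$ and $s$. Let $Q$ consist of those that sit behind $y$ at time $s_0$ and in $[1,y-w]$ at time $s$. At most $K$ firms arrive in $(y-w,y]$ between these times, so the disjoint sets $P$ and $Q$ each have more than $2K$ members.

Take the least $J$ for which one of the two sets has $K$ members $\leq J$. The other set then has more than $K$ members $>J$. If the first set is $P$, this contradicts Lemma~\ref{lem:overtake} at position $y-w$ and time $s$. If it is $Q$, this contradicts the lemma at position $y$ and time $s_0$. Hence (\ref{eq:rec}) holds, and iterating it gives
\[
|S|=q(R,t)\leq 3K\left(\frac Rw+\frac t\delta+2\right)\leq 30\left(2\sqrt{LRt}+t+2L\right)\leq150\sqrt{LRt}.
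\]
\end{lemmaproof}

It remains to count the firms that {\em start} in $[1,R]$. This is the only place where the initial matching needs to be random. Put $h=\lceil\ln(en/L)\rceil$, and note that $h\leq2\Lambda$.

\begin{lemma}[Sparsity]
\label{lem:sparse}
There is an absolute constant $C_1\geq1$ for which the following holds with probability at least $1-1/n$, when the initial matching is uniformly random. For all integers $R\in[1,n]$ and $t\in[h,n]$, at most $C_1\sqrt{LR(t+h^5)}$ firms sit in $[1,R]$ at time $t$.
\end{lemma}

\begin{lemmaproof}
Fix $y\geq L$ and a set $Z\subseteq[1,y]$ with $|Z|\leq n-y$. Let $\beta=150\sqrt{Lyh}\geq L$. We first show that $O(\beta h)$ of the firms that start in $Z$ are open at time $h$, unless the conclusion of Lemma~\ref{lem:flux} fails or an event of probability at most $3(h+1)e^{-L/2}$ occurs.

List the firms that start in $Z\cup(y,n]$ from best to worst, and let $N_r=\lceil16e^r\beta\rceil$. Consider an integer $r\geq0$ for which the list has at least $N_r$ entries. Then $r\leq h$. Let $J_r$ be entry number $N_r$. By Chernoff bounds, each of the next three statements fails with probability at most $e^{-L/2}$.
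\begin{enumerate}
\item At least $N_r/4$ of the first $N_r$ entries start behind $y$. Indeed, their number is hypergeometric with mean at least $N_r/2$.
\item If so, at least $2\beta$ of those firms are open at time $r$. Indeed, each firm closes at rate at most one, so their number dominates a binomial variable with mean at least $e^{-r}N_r/4\geq4\beta$.
\item Let $X_t$ count the open firms among entries $N_r+1,\dots,N_{r+1}$ that started in $Z$. If at least $L$ firms $\leq J_r$ sit behind $y$ at time $r$, then $X_r\leq L+2e^{-r}N_{r+1}$. Indeed, while there are $L$ such firms behind $y$, (U1) shows that $X$ decreases at rate at least $X-L$. During this period $(X-L)^+$ is dominated by the number of survivors among $N_{r+1}$ independent exponential lifetimes of mean one.
\end{enumerate}
By Lemma~\ref{lem:flux}, at most $\beta$ of the open firms in statement 2 sit in $[1,y]$ at time $r$. At least $\beta\geq L$ are therefore behind $y$, and statement 3 gives $X_r=O(\beta)$. Summing over $r$ and adding the first $N_0$ entries gives $O(\beta h)$, as claimed.

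If $L\leq R\leq n/2$, apply this with $y=R$ and $Z=[1,R]$. If $R>n/2$, apply it with $y=n-b$ and $Z=(n-2b,n-b]\cap[1,n]$, for each $b=L,2L,4L,\dots$ with $n-b\geq L$. These $O(h)$ sets cover all but at most $2L$ workers. In both cases, and trivially if $R<L$, only $O(h^{5/2}\sqrt{LR})$ firms that started in $[1,R]$ are open from time $h$ on. We have used $O(n)$ pairs $(y,Z)$, so a union bound applies. Lemma~\ref{lem:flux} accounts for the firms that started behind $R$.
\end{lemmaproof}

\subsection{How fast firms close}

We now show that the mistake of Example~\ref{ex:three} is made often, as long as $L$ firms sit behind $R$. To count mistakes we use the multivariate Mecke equation \cite[Theorem 4.4]{lp}. For a Poisson process $\omega$ with diffuse $\sigma$-finite intensity $\lambda$ and a measurable $f\geq0$, it states that
\begin{equation}
\label{eq:mecke}
\E\sum_{\substack{z_1,z_2,z_3\in\omega\\ \text{distinct}}}f(z_1,z_2,z_3;\omega)=\int\E\, f(z_1,z_2,z_3;\omega\cup\{z_1,z_2,z_3\})\,d\lambda^3 .
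\end{equation}
For us $\omega$ is the set of rings, each being a pair of a worker and a time.

\begin{lemma}[Drain]
\label{lem:drain}
There is an absolute constant $C_2\geq1$ with the following property. Let $R\leq n$ be a power of two, let $m>0$, and put $x=pm^2/R$. Suppose that $R\geq C_2\Lambda m$ and $x\geq C_2\Lambda^2$. Start from any matching with at most $m$ open firms. Then, with probability at least $1/2$, fewer than $L$ firms sit behind $R$ at time $C_2(\Lambda x)^{2/3}$.
\end{lemma}

\begin{lemmaproof}
We choose a small constant $\epsilon$, then a large constant $\kappa$, and then a large $C_2$. Constants in $O(\cdot)$ depend on none of these. Writing $\langle z\rangle$ for the least power of two that is at least $z$, set
\[
\tau=\kappa(\Lambda x)^{2/3},\qquad
w=\left\langle\frac{\epsilon R}{pm}\right\rangle,\qquad
\gamma=\left\langle\frac{m}{\epsilon\tau}\right\rangle,\qquad
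\ell=\left\langle\frac{\Lambda\gamma}{\epsilon}\right\rangle,\qquad
\delta=\frac{\epsilon}{p\ell}.
\]
Note that $\tau\geq1$. If $C_2$ is large enough, then
\begin{equation}
\label{eq:scales}
\frac L\epsilon\ \leq\ w\ \leq\ \gamma\ \leq\ \ell\ \leq\ \frac{4\Lambda m}{\epsilon^2\tau}\ \leq\ R,\qquad m\leq\epsilon R,\qquad\delta\leq\epsilon .
\end{equation}
Here $w\geq L/\epsilon$ because $R/(pm)\geq C_2L$. Also $w\leq\gamma$, because before rounding their ratio $\gamma/w$ is $x/(\epsilon^2\tau)\geq C_2^{1/3}/(\epsilon^2\kappa)$. The other inequalities are direct.

Let ${\cal A}$ be the event that at least $L$ firms sit behind $R$ at time $\tau+1$. Since $\tau+1\leq C_2(\Lambda x)^{2/3}$, it suffices to derive a contradiction from $\P[{\cal A}]\geq1/2$. We will show that more than $m$ firms would close in expectation.

\medskip\noindent{\bf Step 1: most workers are regular.}
Cut $[1,R]$ into {\em districts} of length $\ell$, and cut these into {\em cells} of length $w$. A worker in $[1,n]$ is {\em light} if she has at most $1.1pw$ neighbors in every cell, and {\em heavy} otherwise. By (U2) there are at most $LR/w\leq\epsilon R$ heavy workers. A light worker $v\leq R$ has at most $1.1p\ell$ neighbors in each district and at most $2.2p\gamma$ neighbors in $[v-\gamma,v)$.

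Call $u\leq R$ {\em regular} at time $t$ if
\begin{itemize}
\item she is light and unemployed;
\item her contact exists, is light, lies in her district, and satisfies $v_t(u)\leq u+\gamma$; and
\item $\sigma_t(u)$ is not among the $2L$ best firms sitting in her district.
\end{itemize}
Let $I_t$ count the workers $u\leq R$ who have $\sigma_t(u)<\infty$ but are not regular. We claim that
\begin{equation}
\label{eq:irregular}
\E\int_0^{\tau+1}I_t\,dt=O(\epsilon\tau R).
\end{equation}
Put each of these workers in the first of the following classes that applies to her.
\begin{enumerate}
\item She is employed, heavy, or among the last $\gamma$ workers of her district. There are at most $3\epsilon R$ such workers.
\item Her contact is behind $u+\gamma$. If she rings, a firm jumps more than $\gamma$ places and lands in $[1,R]$. A firm can do so at most $2R/\gamma$ times. As clocks have rate one, this class contributes at most $2mR/\gamma\leq2\epsilon\tau R$ to (\ref{eq:irregular}).
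\item Her contact is heavy. If she rings, a firm leaves a heavy worker. The number of such departures is at most $m$ plus the number of rings of heavy workers. So this class contributes at most $m+\epsilon R(\tau+1)$.
\item Her contact is light, is at most $\gamma$ places behind her, and holds one of the $2L$ best firms of the district. There are at most $(R/\ell)\cdot2L\cdot2.2p\gamma\leq4.4\epsilon R$ such workers.
\end{enumerate}
This proves (\ref{eq:irregular}). On ${\cal A}$, (F1) and (U1) show that fewer than $L$ workers $u\leq R$ have $\sigma_t(u)=\infty$, at any time $t\leq\tau+1$. Hence at most $I_t+L$ workers in $[1,R]$ are then not regular.

\medskip\noindent{\bf Step 2: many cells see firms in the wrong order.}
Fix a time $s\leq\tau$. Call a cell $W$ {\em typical} if at least $0.9w$ of its workers are regular at time $s$. Sort these workers by $\sigma_s$. Let $W^+$ be the $\lceil w/10\rceil$ of them with the best values and $W^-$ the $\lceil w/10\rceil$ with the worst values. Let $a(W)$ be the largest value on $W^+$ and $b(W)$ the smallest value on $W^-$.

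At least $0.7w$ regular workers of $W$ have values in $[a(W),b(W)]$. Their contacts are light, so each value is taken at most $1.1pw$ times. The number $z$ of distinct values is thus at least $0.7/(1.1p)$, and $z\geq2$ because $p\leq1/2$. It follows that the interval of firms $(a(W),b(W)]$ contains at least $z-1\geq z/2\geq1/(4p)$ firms that sit in the district of $W$.

Within each district, form a maximal family of disjoint {\em couples} of typical cells whose intervals $(a,b]$ intersect, using some fixed rule. The typical cells left over in a district have disjoint intervals. So at most $4pm\leq8\epsilon R/w$ typical cells are left over in total. On ${\cal A}$, the number of couples is therefore at least
\begin{equation}
\label{eq:couples}
\frac{R-10(I_s+L)-8\epsilon R}{2w}.
\end{equation}
Write a couple as $(W_1,W_2)$, with $W_1$ ahead of $W_2$. Then $a(W_2)<b(W_1)$, so that
\begin{equation}
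\label{eq:inversion}
u<u'\quad\text{and}\quad\sigma_s(u')<\sigma_s(u)\qquad\text{for all }u\in W_1^-,\ u'\in W_2^+ .
\end{equation}
In words, the better worker is about to take the worse firm.

\medskip\noindent{\bf Step 3: disturbances are rare.}
Keep $s$ fixed, and let $D$ be a district with a regular worker at time $s$. Call the $2L$ best firms sitting in $D$ at time $s$ its {\em guards}, and let $J_D$ be the worst guard. Every worker $u\in D$ who is regular at time $s$ has $\sigma_s(u)>J_D$. Let $U_t$ be the set of workers ahead of $D$ who have $\sigma>J_D$ just before time $t$. Say that $v\in D$ is {\em disturbed} if, at some time $t\in(s,s+2\delta]$,
\begin{itemize}
\item[(a)] $v$ rings, or a neighbor of $v$ in $D$ rings; or
\item[(b)] a neighbor of $v$ in $U_t$ rings.
\end{itemize}
Let $Q_s$ count the workers $u$, over all districts, who are regular at time $s$ and for whom $u$ or $v_s(u)$ is disturbed. We claim that
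\begin{equation}
\label{eq:disturbed}
\E[Q_s]=O(\epsilon R).
\end{equation}
Condition on the history up to time $s$. For a light worker, (a) has probability at most $2\delta(1+1.1p\ell)=O(\epsilon)$. So (a) contributes $O(\epsilon R)$.

For (b), call $D$ {\em breached} once more than $L$ of its guards have moved or closed. Only rings in $[1,R]$ affect guards, and each ring affects at most two. So at most $4\delta R/L$ districts are breached by time $s+2\delta$, in expectation. They contain at most $4\delta\ell R/L=4\epsilon R/\Lambda$ workers in expectation.

Until $D$ is breached, we have $|U_t|<L$ by (U1). For $v\in D$, let $c(v)$ be the number of workers $u$, regular at time $s$, with $u=v$ or $v_s(u)=v$. Then $\sum_v c(v)\leq2\ell$ and $c(v)\leq2.2p\gamma$. Enlarge $U_t$ to size $L$. By (U2), fewer than $L$ workers have more than $1.1\Lambda$ neighbors in it. Applying (U3) to those workers gives
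\[
\sum_{v\in D}c(v)\,e(\{v\},U_t)\ \leq\ 1.1\Lambda\cdot2\ell+2.2p\gamma\cdot1.1pL^2\ \leq\ 5\Lambda\ell .
\]
Disturbances of type (b) in a district that is not yet breached thus contribute at most $2\delta\cdot5\Lambda\ell=10\epsilon L\leq10\epsilon\ell$ in expectation. Summing over the $R/\ell$ districts proves (\ref{eq:disturbed}).

\medskip\noindent{\bf Step 4: three extra rings close a firm.}
Let $s<s'<s+\delta<s''<s+2\delta$. Call a worker $u$ who is regular at time $s$ {\em spoiled} if $u$ or $v_s(u)$ is disturbed, or if $u$ is not regular at time $s'$. Call $(u,u')$ {\em promising} if $u$ and $u'$ are adjacent, neither is spoiled, and $u\in W_1^-$ and $u'\in W_2^+$ for some couple $(W_1,W_2)$. These notions refer to the original set of rings $\omega$, which almost surely has no ring at the three given times.

Let $(u,u')$ be promising and lie in district $D$. Put $j=\sigma_s(u)$ and $i=\sigma_s(u')$, so that $J_D<i<j$ by (\ref{eq:inversion}). Run the algorithm on
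\[
\omega'=\omega\cup\{(u,s),\,(u',s'),\,(u,s'')\}.
\]
We claim that firm $j$ closes at time $s''$.

First, $\sigma_{s'}(u')>J_D$ under $\omega$. Indeed, $u'$ is regular at time $s'$, so her contact at that time lies in $D$. As $u'$ is not disturbed, this contact has not rung since time $s$, and so she held the same firm then. Hence $\sigma_{s'}(u')\geq\sigma_s(u')>J_D$. By (F2), the first two extra rings do not affect the firms $\leq J_D$. Before time $s''$, these firms and the sets $U_t$ are therefore the same under $\omega'$ as under $\omega$.

Now consider a firm $>J_D$ that sits at a worker $v\in\{u,u',v_s(u')\}$. It can move or close only when $v$ rings, or when a neighbor ahead of $v$ rings while having $\sigma>J_D$. Such a neighbor lies in $D$ or in $U_t$. Since $v$ is not disturbed, only the extra rings can have this effect between times $s$ and $s''$.

The run on $\omega'$ is now determined as far as we need it. At time $s$, worker $u$ takes firm $j$. Firm $i$ stays at $v_s(u')$ until time $s'$, when $u'$ takes some firm $i'$ with $J_D<i'\leq i$. This leaves $j$ in place, because $u'$ is behind $u$. At time $s''$, worker $u$ still holds $j$, and her neighbor $u'$ still holds $i'<j$. So $u$ quits and $j$ closes.

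\medskip\noindent{\bf Step 5: counting.}
Let $Y(s,s')$ be the number of promising pairs. On ${\cal A}$, at most $Q_s+I_{s'}+L$ workers are spoiled. Discard each couple that contains more than $w/20$ spoiled workers. In every remaining couple, each of $W_1^-$ and $W_2^+$ has at least $w/20\geq L$ unspoiled workers. By uniformity, the couple yields at least $0.9p(w/20)^2\geq pw^2/500$ promising pairs. Using (\ref{eq:couples}) and $L\leq\epsilon R$, we obtain, for small $\epsilon$,
\[
Y(s,s')\ \geq\ \frac{pw}{500}\left(\frac R3\,{\bf 1}_{\cal A}-20\,(I_s+I_{s'}+Q_s)\right).
\]
Off ${\cal A}$ this inequality is trivial. By (\ref{eq:irregular}), (\ref{eq:disturbed}) and $\P[{\cal A}]\geq1/2$, we can now fix $\epsilon$ so small that
\[
\int_0^\tau\!\!\int_s^{s+\delta}\E[Y(s,s')]\,ds'\,ds\ \geq\ \tau\delta\,\frac{pw}{500}\left(\frac R6-O(\epsilon R)\right)\ \geq\ \frac{\tau\delta\,pwR}{4000}.
\]

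Let $f$ be the indicator of those triples of rings $(u,s),(u',s'),(u,s'')$, with $u\leq R$, for which
\begin{itemize}
\item the third ring closes a firm;
\item the first is the preceding ring of $u$; and
\item the second is the only ring between them of a neighbor of $u$ in her district.
\end{itemize}
Each closing belongs to at most one such triple, so the left side of (\ref{eq:mecke}) is at most $m$. For a promising pair and any $s''\in(s+\delta,s+2\delta)$, the three extra rings form such a triple in $\omega'$. This follows from Step 4 and the fact that $u$ is not disturbed. We have $pw\geq\epsilon R/m$, and $\delta\geq\epsilon^3\tau/(4p\Lambda m)$ by (\ref{eq:scales}). Hence (\ref{eq:mecke}) gives
\[
m\ \geq\ \frac{\tau\delta^2pwR}{4000}\ \geq\ \frac{\epsilon^7\tau^3R^2}{64000\,p^2\Lambda^2m^3}\ =\ \frac{\epsilon^7\kappa^3}{64000}\,m .
\]
For large $\kappa$ this is a contradiction.
\end{lemmaproof}

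\subsection{Halving the market}

With these lemmas in hand, we can prove Theorem~\ref{thm:main}.

\medskip
\begin{bproof}
Let $T=A\Lambda^7$, where $A$ is a large absolute constant. In particular $T\geq h^5$. We may assume $T\leq n$, since otherwise the theorem is trivial. Let ${\cal G}$ be the event of Lemma~\ref{lem:sparse}, and put $m_R=3C_1\sqrt{LRT}$. On ${\cal G}$, for all integers $R\in[L,n]$ and $t\in[h,T]$,
\begin{equation}
\label{eq:count}
\text{if fewer than $L$ firms sit behind $2R$ at time $t$, then at most $m_R$ firms are open.}
\end{equation}
The quantity $x=pm_R^2/R=9C_1^2\Lambda T$ does not depend on $R$, and it exceeds $C_2\Lambda^2$ when $A$ is large. The other hypothesis of Lemma~\ref{lem:drain}, namely $R\geq C_2\Lambda m_R$, is equivalent to
\[
R\ \geq\ R_*:=9C_1^2C_2^2\Lambda^2LT .
\]
Let ${\cal R}$ be the set of powers of two in $[R_*,n]$. Then $|{\cal R}|\leq\log_2(n/L)+1\leq2h$.

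Starting at time $h$, run $20h$ consecutive {\em trials}, each of length $\lceil C_2(\Lambda x)^{2/3}\rceil=O(A^{2/3}\Lambda^6)$. They end by time $O(A^{2/3}\Lambda^7)$. We now fix $A$ so large that this is at most $T$.

The {\em target} of a trial is the largest $R\in{\cal R}$, if there is one, behind which at least $L$ firms sit when the trial starts. Fewer than $L$ firms then sit behind $2R$. Say that the trial {\em fails} if it has a target $R$, at most $m_R$ firms are open at its start, and at least $L$ firms still sit behind $R$ at its end. By Lemma~\ref{lem:drain}, each trial fails with probability at most $1/2$, given the past. By Hoeffding's inequality, at least $2h$ trials do not fail, except with probability at most $e^{-h}\leq L/n$.

Suppose that this happens and that ${\cal G}$ holds. By (\ref{eq:count}) and (F1), a trial that has a target and does not fail removes that target for good. So no target remains at the end. Apply (\ref{eq:count}) with $R=\min{\cal R}$, or with $R=n$ if ${\cal R}$ is empty. In both cases $R<2R_*$, and so
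\[
\Nopen\ \leq\ 3C_1\sqrt{2LR_*T}\ =\ O(\Lambda LT)\ =\ O(L\Lambda^8).
\]
The excluded events have probability at most $(L+1)/n$, so they add at most $L+1$ to $\E[\Nopen]$.
\end{bproof}

\section{Efficiency on Cliques}
\label{sec:cliques}

Step 2 of Lemma~\ref{lem:drain} used the fact that a typical contact is unknown to a good part of every cell. We now show that the outcome is very different when friends of friends are always friends.

\begin{thm}[Survivors on Cliques]
\label{thm:cliques}
Let $G$ be a disjoint union of cliques of size $s\geq2$. For every ranking of the workers and every complete initial matching,
\[
\E[\Nopen]\ \geq\ \frac{n}{15\sqrt s}\ =\ \frac{\sqrt{n\,\alpha(G)}}{15}.
\]
\end{thm}

\begin{bproof}
The cliques evolve separately, so we may assume $G=K_s$. Call an open firm {\em safe} if every better open firm sits ahead of it. The employee of a safe firm does not quit. If a worker is employed just after she rings, then her firm is the best one at or behind her, so it is safe. In particular, a firm is safe after each of its moves. Since better firms only move ahead, a safe firm stays safe and never closes.

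Let $r=\lfloor\sqrt{s/2}\rfloor$, so that $r^2+r\leq s$. For $b=1,\dots,r$, consider the event that some worker in $((b-1)r,br]$ rings during $((b-1)/r,b/r]$, and that worker $s+1-b$ does not ring during $[0,1]$. It has probability $(1-e^{-1})e^{-1}>1/5$. Let $Y$ be the number of these events that occur.

Suppose first that some firm sits behind $r^2$ at time $1$. Choose one ring for each of the $Y$ events. Each of these rings leaves the worker employed by a safe firm. The firms are distinct, because later rings belong to workers further behind and firms only move ahead. Suppose instead that no firm sits behind $r^2$ at time $1$. Then the initial firms of the $Y$ workers who did not ring have all moved, so they are safe. In both cases $\Nopen\geq Y$, and $\E[Y]\geq r/5\geq\sqrt s/15$.
\end{bproof}

\subsection*{Discussion}

Corollary~\ref{cor:random} and Theorem~\ref{thm:cliques} show that employment is far from monotone in the number of ties. With no ties, all $n$ firms survive. With a random half of the ties, $V(G)=O(\log^9 n)$. With all ties, $V(G)\geq\sqrt n/15$. Partial information is thus much worse for the market than either extreme.

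The arrangement of the ties matters as well. If every worker has $d$ friends and the friends form cliques, an expected fraction $\Omega(d^{-1/2})$ of the firms survives without any planning. If the ties are placed at random with the same average degree, the best planner can guarantee only a fraction $O(d^{-1}\log^9 d)$. For large $d$ the random network has the larger independence number, so the lower bound in (\ref{eq:av}) orders the two networks the wrong way.

\section{Conclusions}

For firms with one position and common rankings, we have determined the value of the game of \cite{av} on $G(n,d/n)$, for $2\leq d\leq n/2$, up to a factor $O(\log^8d)$. No ranking improves on the guarantee of a maximum independent set by more than this factor.

We have not tried to optimize the exponent $8$, and we do not know whether $V(G)/\alpha(G)$ is unbounded on random networks. Our proof also relies on a single resignation being enough to close a firm. A firm with two or more positions can refill a vacancy before its last employee leaves, and our theorems make no claim about that case.

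\appendix

\section{A Technical Lemma}
\label{ap:technical}

The following facts about random graphs are standard. We include the proofs for completeness.

\begin{lemma}[Random Networks]
\label{lem:gnp}
Let $2\leq d\leq n/2$, $p=d/n$ and $L=\lceil10^4(\ln d)/p\rceil$. Then $L\geq100\ln n$ and $pL\geq\ln(en/L)$. With probability tending to one as $n\to\infty$, a graph $G$ drawn from $G(n,p)$ has $\alpha(G)\geq(\ln d)/(4p)$ and, if $L\leq n$, is $(p,L)$-uniform.
\end{lemma}

\begin{lemmaproof}
In the given range $(n\ln d)/d\geq\ln n$ and $en/L\leq d$, which gives the first two claims.

Fix sets $S,S'$ of size at least $L$, and let $z$ be the larger size. The variable $e(S,S')/2$ is a sum of independent variables with values in $[0,1]$. Its mean is $\mu=p(|S||S'|-|S\cap S'|)/2$, which lies between $0.99p|S||S'|/2$ and $p|S||S'|/2$. By the Chernoff bound, it deviates from $\mu$ by more than $\mu/20$ with probability at most
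\[
2e^{-\mu/1200}\ \leq\ 2e^{-pLz/2500}\ \leq\ 2d^{-4z}.
\]
For a given $z$ there are at most $2z(en/L)^{2z}\leq2zd^{2z}$ pairs of sets. So uniformity fails with probability at most $\sum_{z\geq L}4zd^{-2z}=o(1)$.

Finally, let $r=(\ln d)/(4p)$, and build an independent set greedily by scanning the workers in order. While the set has fewer than $r$ members, the next worker joins it with conditional probability at least $(1-p)^r\geq e^{-2pr}=d^{-1/2}$. Its final size thus dominates the minimum of $r$ and a binomial variable with mean $n/\sqrt d$. This mean tends to infinity and is at least $4r$, so the size reaches $r$ with probability tending to one.
\end{lemmaproof}

\end{document}
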